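# Mining Partially Injective Tree Patterns: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schulz, Horváth, Welke, and Wrobel state that their mining algorithm lists all frequent maximally constrained tree patterns of constant tree-width $k$, up to a given size, in incremental polynomial time. We show that the algorithm misses patterns for every $k\ge2$, even on unlabeled graphs. We then give a short, self-contained proof of the corrected theorem: for constant $k$ and any labeled database, the algorithm lists exactly those requested patterns that are *leaf-constructible*, in incremental polynomial time. For $k\ge4$ and labeled graphs, no algorithm has the originally claimed guarantee unless P = NP. A different algorithm attains it if the alphabet is fixed and some tree with $k+1$ vertices is a frequent subgraph.

## 1 Introduction

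Matching a tree into a graph is easy under homomorphism and NP-complete under subgraph isomorphism. Schulz et al. [11] interpolate between the two by prescribing which pairs of pattern vertices must have distinct images. They study patterns whose edges and constraints together form a $k$-tree, and grow them one leaf at a time. Their main result [11, Theorem 2] says that this procedure lists all frequent patterns of this kind, up to a size bound, in incremental polynomial time.

That statement cannot be proved at full strength, because it is false for every $k\ge2$. The last vertex added must be both a leaf of the tree and a vertex of degree $k$ in the $k$-tree, and such a vertex need not exist. For $k=2$, the distinction between these two kinds of vertices also appears in the work of Renjith, Sadagopan, and West [9] on spanning trees of 2-trees.

We prove the theorem with a single change: the output consists of the *leaf-constructible* patterns, in which the tree and the $k$-tree can be built in the same order (Theorem 1). The algorithm is unchanged, the database is arbitrary, and $k$ is any constant, as in [11]. The delay we obtain is polynomial in the input size and the size of the last pattern printed. Some change is unavoidable unless P = NP, as the original problem is hard for labeled graphs and $k\ge4$ (Theorem 2). It is tractable for a fixed alphabet if some tree with $k+1$ vertices is a frequent subgraph (Theorem 3).

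The proof of Theorem 1 needs only the recursive definition of $k$-trees. It dispenses with the edge-colored reduction of [11] and the general homomorphism theorem [4] used there, and it calls no external isomorphism test. Instead, we link each vertex to its last earlier neighbor and use the resulting tree both to match patterns and to detect duplicates. The underlying ideas are known. Dynamic programming along a $k$-tree appears in Freuder [6]. Arvind et al. [2] encode $k$-trees as colored trees, and sorted codes for trees are classical [1]. Our analysis of the search is close to that of Dries and Nijssen [5]; see also Ramon and Nijssen [8].

Since [11] omits its proofs, a line-by-line comparison is not possible. We have not had access to the text of Schulz's later dissertation [10], and make no claim of priority or simplicity relative to it.

Sect. 2 fixes the terminology and Sect. 3 provides the two tests that the algorithm needs. Sect. 4 contains the counterexamples and the corrected theorem. Sect. 5, on which that theorem does not depend, treats the original problem, and Sect. 6 states what remains open.

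## 2 Notions and Notation

Throughout, $k\ge1$ is a constant. Graphs are finite, simple, and undirected, and may have vertex and edge labels. A *pattern* $P=(H,\mathcal C)$ consists of a graph $H$ and a set $\mathcal C$ of non-adjacent vertex pairs, called *constraints*. Its *size* is $|V(H)|$, and we put $K(P)=(V(H),E(H)\cup\mathcal C)$. Patterns are considered up to isomorphisms preserving edges, constraints, and labels.

An *embedding* of $P$ into a graph $G$ is a label-preserving homomorphism $\varphi:H\to G$ with $\varphi(u)\ne\varphi(v)$ for all $uv\in\mathcal C$. As $G$ has no loops, $\varphi$ is injective on every clique of $K(P)$. Given a database $\mathcal D$ of graphs and an integer $t>0$, a pattern is *frequent* if it embeds into at least $t$ graphs of $\mathcal D$.

A *construction order* of a graph is an ordering $v_1,\dots,v_n$ of its vertices in which the earlier neighbors of each $v_i$ form a clique $B(v_i)$ of size $\min(i-1,k)$. Its *start* is the tuple of its first $\min(n,k)$ vertices. A *$k$-tree* is a graph with more than $k$ vertices that has a construction order. A graph with at most $k+1$ vertices has such an order iff it is complete.

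The set $\mathcal L^k_{\max}$ of *maximally constrained* patterns consists of those $P=(H,\mathcal C)$ for which $H$ is a tree and $K(P)$ has a construction order. The *FMCTM problem* of [11] is to list, given $\mathcal D$, $t$, and $h$, all frequent members of $\mathcal L^k_{\max}$ of size between $1$ and $h$.

A listing algorithm runs in *incremental polynomial time* if the time until its next output, or until termination, is always polynomial in the size of the input and of the output so far. This implies *output polynomial time*, i.e., total time polynomial in the size of the input and of the entire output.

## 3 Maximally Constrained Patterns

We first show that a construction order is essentially determined by its start.

**Lemma 1.** *Given a graph $K$ with $n$ vertices and a tuple $R$ of $\min(n,k)$ distinct vertices, one can in polynomial time find a construction order with start $R$ or report that none exists. Any two adjacent vertices occur in the same relative order in all construction orders with start $R$.*

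*Proof.* For $n\le k$ the only candidate is $R$. Let $n>k$, and choose any vertex $u$ outside $R$ whose neighborhood is a $k$-clique. If there is none, then no order exists, since its last vertex would qualify.

In every construction order with start $R$, the vertex $u$ has $k$ earlier neighbors, so it follows all its neighbors. Deleting it therefore leaves a construction order of $K-u$ with start $R$. Conversely, appending $u$ to such an order of $K-u$ gives one of $K$. Both claims follow by induction. ∎

Fix a construction order $v_1,\dots,v_n$ of $K(P)$. The *bag* of a vertex $u$ is the clique $X(u)=B(u)\cup\{u\}$. Every edge and constraint lies in the bag of its later endpoint. For $u\ne v_1$, let the *parent* $p(u)$ be the last vertex of $B(u)$. This defines a tree rooted at $v_1$, in general different from $H$. The other vertices of $B(u)$ are earlier neighbors of $p(u)$, so

$$B(u)\subseteq X(p(u)). \tag{1}$$

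**Lemma 2.** *For $P\in\mathcal L^k_{\max}$ one can in polynomial time*

*(a) decide whether $P$ embeds into a given graph $G$, and*

*(b) compute a string $\operatorname{code}(P)$ such that two patterns have the same code iff they are isomorphic.*

*Proof.* Apply Lemma 1 to each of the at most $n^k$ tuples $R$. This gives one construction order for each possible start.

(a) Take any of these orders. Working upwards from the leaves, call a map $X(u)\to V(G)$ *good for $u$* if

- it embeds the subpattern induced by $X(u)$, and
- for each child $w$ of $u$, it agrees on $B(w)$ with some map good for $w$.

The second condition makes sense by (1). There are at most $|V(G)|^{k+1}$ maps per bag, so all good maps can be computed in polynomial time.

An embedding of $P$ restricts to a good map on every bag, by induction from the leaves. Conversely, suppose some map is good for $v_1$. Extend it to $u=v_2,\dots,v_n$ in turn, keeping it good on all bags treated so far. This is possible because goodness on $X(p(u))$ supplies a good map for $u$ that agrees with the values already chosen on $B(u)$. The result is an embedding, as every vertex, edge, and constraint lies in a bag. Hence $P$ embeds iff some map is good for $v_1$.

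(b) Number the vertices of each bag according to the construction order. The *record* of $u$ lists the numbered subpattern induced by $X(u)$ and, if $u\ne v_1$, the positions of $B(u)$ within $X(p(u))$. Let $s(u)$ be the record of $u$ followed by the sorted strings $s(w)$ of its children, all enclosed in parentheses.

The string $s(v_1)$ contains each record once and determines $P$ up to isomorphism: read from the root downwards, each record says how to attach one new vertex to its parent's bag. By Lemma 1, the bags and their numberings, and hence the parents and records, depend only on $P$ and the start. Isomorphic patterns thus yield the same set of strings $s(v_1)$ over all starts. Let $\operatorname{code}(P)$ be the lexicographically least of them. ∎

## 4 Pattern Mining

We recall the algorithm of [11]. The *refinements* of the empty pattern are the single vertices. A refinement of a pattern $P$ of size $n\ge1$ is obtained by choosing a clique of size $\min(n,k)$ in $K(P)$ and adding a new vertex. This vertex is joined to one clique vertex by an edge and to the others by constraints. New labels range over the set $\Sigma$ of labels in $\mathcal D$.

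**Algorithm 1** (Schulz et al. [11]). Set $\mathcal O=\emptyset$ and call Enumerate on the empty pattern.

```
Enumerate(P):
  for each refinement P' of P:
    if P' has size at most h, is not in O, and is frequent:
      print P', insert it into O, and call Enumerate(P')
```

Call $P=(H,\mathcal C)\in\mathcal L^k_{\max}$ *leaf-constructible* if $K(P)$ has a construction order in which every vertex except the first has exactly one earlier neighbor in $H$. Appending a vertex to such an order is precisely a refinement step.

### 4.1 Completeness: A Negative Result

**Proposition 1.** *For every $k\ge2$ there is an unlabeled instance of the FMCTM problem on which Algorithm 1 misses a pattern.*

*Proof.* For $k=2$, let $H$ be the path $a_1b_1a_2b_2a_3$ and let $\mathcal C=\{a_1a_2,a_2a_3,a_1a_3\}$. Then $K(P)$ is a 2-tree: it is the triangle $a_1a_2a_3$ with $b_1$ attached to $a_1a_2$ and $b_2$ attached to $a_2a_3$. The pattern must therefore be listed for $\mathcal D=\{H\}$, $t=1$, and $h=5$. But both leaves of $H$ have degree 3 in $K(P)$, so $P$ is not a refinement of any pattern.

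For $k\ge3$, let $H$ be the path $a_1b_1a_2\cdots b_{k-1}a_k$. Choose $\mathcal C$ so that $K(P)$ consists of the clique $\{a_1,\dots,a_k\}$ with every $b_i$ attached to all of it. This is a $k$-tree. Let $\mathcal D$ consist of $H$ and the star with $k$ leaves, and put $t=2$ and $h=2k-1$.

The pattern $P$ is frequent. It embeds into $H$ by the identity, and into the star by sending the $a_i$ to distinct leaves and all $b_i$ to the center. However, members of $\mathcal L^k_{\max}$ of size $4\le k+1$ embed only injectively, and a path and a star have no common subtree with four vertices. No pattern of size 4 is frequent, so the search never reaches $P$. ∎

The second example defeats every operator that adds one vertex at a time while passing through frequent members of $\mathcal L^k_{\max}$. Nor is the missing pattern equivalent to a printed one: all printed patterns embed into the path with three vertices, whereas $P$ does not.

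### 4.2 The Mining Algorithm

We test frequency by Lemma 2(a). We store $\mathcal O$ as a trie of the codes from Lemma 2(b), so that a lookup or insertion takes time linear in the length of the code.

**Theorem 1.** *Let $k\ge1$ be constant. For every labeled database $\mathcal D$ and all $t,h>0$, Algorithm 1 prints exactly the frequent leaf-constructible patterns of size between $1$ and $h$, each once. It runs in incremental polynomial time. More precisely, if the last pattern printed has size $n$ (initially $n=0$), then it prints the next one or halts in time polynomial in $n$ and the input size.*

*Proof.* Every printed pattern arises by successive refinements, so it is leaf-constructible. The three tests ensure that it has size at most $h$, is new, and is frequent. The search terminates because its depth and branching are finite.

For completeness, we use induction on the size. Let $P$ be frequent, leaf-constructible, and of size at most $h$. Let $u$ be the last vertex of an order witnessing leaf-constructibility. Then $P-u$ is either empty or leaf-constructible and frequent, since embeddings can be restricted. Hence Enumerate is called on $P-u$. All labels of $P$ occur in $\mathcal D$, as $t>0$. That call therefore considers $P$, and prints it unless it has been printed already.

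For the delay, note that each recursive call immediately follows an output. After a pattern of size $n$ is printed, all work until the next output thus takes place in the $n+1$ calls on the stack, whose arguments have sizes $0,\dots,n$. Each call has $O((n+1)^k|\Sigma|^2)$ refinements, all of size at most $n+1$. By Lemma 2, each refinement is tested in polynomial time. ∎

For $k=1$ we have $K(P)=H$, so every pattern is leaf-constructible and the statement of [11] holds as written. For all $k$, every vertex of a pattern of size $n$ lies in a clique of size $\min(n,k)$, so a refinement can add a leaf anywhere. Consequently, every ordinary frequent subtree with at most $h$ vertices is printed with at least one maximal set of constraints.

## 5 The Original Problem

We now ask whether another algorithm could list all of the patterns requested in [11].

### 5.1 Labeled Graphs: A Hardness Result

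**Theorem 2.** *Let $k\ge4$. Unless P = NP, the FMCTM problem cannot be solved in output polynomial time, even for graphs with $k+1$ vertex labels and unlabeled edges.*

*Proof.* We reduce from CNF satisfiability, which is NP-complete [3]. Take a nonempty set of nonempty clauses over $m$ variables and put $h=2(k+m)-1$. For an assignment $\alpha\in\{0,1\}^m$, let $W_\alpha$ be the path with $h$ vertices whose even positions are labeled $*$ and whose odd positions are labeled, in order,

$$k-2,\ k-3,\ \dots,\ 0,\ \alpha_1,\ \dots,\ \alpha_m,\ k-1.$$

Since $k\ge4$, the label $k-2$ occurs only at position $1$, and $k-1$ only at position $h$.

For a literal $\lambda$, let $G_\lambda$ be the union of the paths $W_\alpha$ with $\alpha$ satisfying $\lambda$, where vertices of equal position and label are identified. This graph has at most two vertices per position, and consecutive positions are completely joined, so it can be built in polynomial time. For each clause, put the disjoint union of the $G_\lambda$ over its literals into $\mathcal D$. Add the star with center labeled $*$ and $k$ leaves labeled $0,\dots,k-1$. Set $t=|\mathcal D|$. We claim that the formula is satisfiable iff the required output contains a pattern of size greater than $k$.

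Suppose $(H,\mathcal C)$ is such a pattern. Its $k$-tree has a $(k+1)$-clique, which is mapped onto the star. Thus $H$ contains a path from a vertex labeled $k-2$ to one labeled $k-1$. In each clause graph, this path is mapped to a walk from position $1$ to position $h$. As the path has at most $h$ vertices, its $i$-th vertex goes to position $i$. It is therefore some $W_\alpha$. For each clause, its image lies in a single $G_\lambda$, so $\alpha$ satisfies that clause.

Conversely, if $\alpha$ is satisfying, then $W_\alpha$ has a homomorphism into every graph of $\mathcal D$. It suffices to extend $W_\alpha$ to a $k$-tree that joins only differently labeled vertices, since such constraints hold automatically. Start with a clique $Q$ on the first occurrences of the $k+1$ labels, and scan the path from the beginning. Whenever a vertex is not a first occurrence, attach it to the $k$ vertices of $Q$ with other labels, and let it replace the remaining vertex of $Q$. After any vertex is scanned, the clique $Q$ contains it and its predecessor, if any, because their labels differ. So the resulting $k$-tree contains $W_\alpha$, which proves the claim.

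We finish with the standard time-out argument (cf. [7]). For unsatisfiable formulas, the output consists of patterns of size at most $k$ over $k+1$ labels, so it has constant size. An output polynomial algorithm then halts within a fixed polynomial number of steps. Run it for that long. The formula is satisfiable iff the algorithm has not halted or has printed a pattern of size greater than $k$. ∎

### 5.2 A Tractable Case

If a frequent subtree with $k+1$ vertices exists and the alphabet is fixed, then the output is large enough to pay for exhaustive search.

**Theorem 3.** *Fix $k$ and the alphabet. The FMCTM problem can be solved in incremental polynomial time on instances in which some tree with $k+1$ vertices is a subgraph of at least $t$ graphs of $\mathcal D$.*

*Proof.* In round $n=1,\dots,h$, generate all members of $\mathcal L^k_{\max}$ of size $n$ and print the frequent ones, discarding duplicates. The records in Lemma 2 now come from a fixed finite set, so each code has length $O(n)$. We try all such strings and keep those that describe a member of $\mathcal L^k_{\max}$ of size $n$, which Lemma 1 lets us check. Round $n$ takes time $2^{O(n)}$ times a polynomial in the input size.

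It suffices to show that every round prints a pattern, and that round $n$ prints $2^{\Omega(n)}$ patterns for large $n$. Then a wait beginning in round $n$ ends by round $n+1$, and is polynomial in the input size and the output of round $n-1$.

Let $H_0$ be the assumed tree, with all non-adjacent pairs constrained. Its subtrees supply an output in each round $n\le k+1$. Choose a leaf $v$ of $H_0$ with neighbor $w$, and let $S$ be the other $k-1$ vertices. For $n\ge k+2$, take any rooted tree $T$ with $n-k$ vertices, identify its root with $v$, and constrain every new vertex against all of $S$. Each new vertex is attached to the $k$-clique formed by $S$ and its parent in $T$, so we obtain a member of $\mathcal L^k_{\max}$ of size $n$.

Label and map the vertices of $T$ at even depth like $v$ and those at odd depth like $w$, and label its edges like $vw$. This extends every embedding of $H_0$, so the new pattern is frequent.

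There are at least $2^{j-2}$ non-isomorphic rooted trees with $j\ge2$ vertices. Indeed, adding a new root above the old one and adding a leaf to the root are injective operations with disjoint images. The pattern and the directed edge $(w,v)$ determine $T$, so each pattern arises from at most $2n$ trees. Round $n$ therefore prints at least $2^{n-k-2}/(2n)$ patterns. ∎

## 6 Concluding Remarks

The efficiency claim of [11] is correct for constant $k$ and follows directly from the recursive definition of $k$-trees. The completeness claim holds for leaf-constructible patterns, and fails for the full language when $k\ge2$.

For unlabeled graphs and $k=2$, the full problem is still solvable in incremental polynomial time. If the path with three vertices is a frequent subgraph, Theorem 3 applies. Otherwise no pattern of size at least 3 is frequent, since its image would be connected and have at least three vertices. We leave open whether the hypothesis of Theorem 3 can also be dropped for unlabeled graphs when $k\ge3$.

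## References

1. A. V. Aho, J. E. Hopcroft, and J. D. Ullman. *The Design and Analysis of Computer Algorithms.* Addison-Wesley, 1974.
2. V. Arvind, B. Das, J. Köbler, and S. Kuhnert. The isomorphism problem for $k$-trees is complete for logspace. *Information and Computation*, 217:1–11, 2012.
3. S. A. Cook. The complexity of theorem-proving procedures. In *Proc. of STOC*, pp. 151–158, 1971.
4. V. Dalmau, P. G. Kolaitis, and M. Y. Vardi. Constraint satisfaction, bounded treewidth, and finite-variable logics. In *Proc. of CP*, pp. 310–326, 2002.
5. A. Dries and S. Nijssen. Mining patterns in networks using homomorphism. arXiv:1110.3225, 2011.
6. E. C. Freuder. Complexity of $k$-tree structured constraint satisfaction problems. In *Proc. of AAAI*, pp. 4–9, 1990.
7. E. L. Lawler, J. K. Lenstra, and A. H. G. Rinnooy Kan. Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. *SIAM J. Computing*, 9(3):558–565, 1980.
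8. J. Ramon and S. Nijssen. Polynomial-delay enumeration of monotonic graph classes. *J. Machine Learning Research*, 10:907–929, 2009.
9. P. Renjith, N. Sadagopan, and D. B. West. Spanning trees in 2-trees. arXiv:1607.05817, 2016.
10. T. H. Schulz. *Utilizing Constrained Homomorphisms in the Design of Efficient Graph Kernels.* Dissertation, University of Bonn, 2024.
11. T. H. Schulz, T. Horváth, P. Welke, and S. Wrobel. Mining tree patterns with partially injective homomorphisms. In *Proc. of ECML PKDD 2018*. Springer, 2019.
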